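# Near-Oracle Aggregation for Multi-Object Localization Tasks in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many crowdsourcing tasks ask a worker to mark several interchangeable objects. The requester then knows neither which workers are reliable nor which marks belong to the same object. We study this problem when each of $l$ workers marks each of $k$ objects in $\mathbb R^D$ exactly once, with spherical Gaussian noise of an unknown personal level. The locations and noise levels are arbitrary. Workers are assigned in teams that share $r$ tasks, where $(r-1)D\ge\min\{12k,\log l\}$. We propose an estimator that votes on symmetric polynomials of the marks. For every crowd, its error is within a factor $O(\log 2k)$ of the minimax error of an oracle that knows all reliabilities but lacks the single best worker. The factor is $O(1)$, against the full oracle, when no worker contributes more than a $5^{-k}$ share of $\sum_j\sigma_j^{-2k}$. When an unknown set of $N\ge2$ workers has noise at most $\sigma$, we determine the minimax error for all $k$, $N$ and $l$. Constants depend only on $D$ and the confidence level. The guarantees are statistical, and no running-time bound is claimed.

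**Keywords:** Crowdsourcing · Multi-object localization · Minimax rate

## 1 Introduction

Counting cells, locating people in a photograph and marking events in a recording are common crowdsourcing tasks. Each response is an unordered set of points. Since workers differ widely in accuracy, requesters collect several responses and aggregate them.

Kim, Lee and Jung [12] studied aggregation when a response is one vector. Their algorithm alternates between estimating reliabilities and taking weighted averages, and their standard of comparison is an oracle that knows every reliability. They close by suggesting an extension to multiple object detection.

That extension meets a new obstacle. Averaging requires a matching between the marks of different workers. When objects are close, the matching depends on the noise, and the resulting bias does not vanish as the crowd grows. Pooling the marks and deconvolving avoids the matching, but it needs the noise distribution, which depends on the unknown reliabilities.

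In this paper, we ask what accuracy a given crowd can deliver on such a task, and whether the reliabilities must be known to reach it. We work in the Gaussian model of Sect. 2, with no missed or spurious marks, under the team assignment and workload condition stated in the abstract. There are three findings.

1. One explicit equation in the noise levels gives the attainable error of every crowd, up to a factor $O(\log 2k)$ and the removal of its best worker. Our estimator reaches this error without reliabilities, gold answers or a prior.
2. If no worker has more than a $5^{-k}$ share of $\sum_j\sigma_j^{-2k}$, the optimal error has order $k^{-1}(\sum_j\sigma_j^{-2k})^{-1/(2k)}$. In the worst case, a worker therefore counts in proportion to the $k$-th power of her precision.
3. If $N\ge2$ unknown workers have noise at most $\sigma$ and the other noise levels are arbitrary, the minimax error has order $\sigma\rho(k,N)$, where
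$$
\rho(k,N)\asymp\begin{cases}N^{-1/(2k)}/k,&k\le\log N,\\[2pt] \sqrt{\log(ek/\log N)}\,\big/\log N,&\log N\le k\le N,\\[2pt] 1/\sqrt{\log N},&k\ge N.\end{cases}\tag{1}
$$
For $k\ge2\lceil\log N\rceil$, any method that only sees the pooled marks of $N$ workers of level $\sigma$ has worst-case error $\Omega(\sigma/\sqrt{\log N})$. Recording who made each mark can thus nearly square the relative error $\rho$.

**Table 1.** Settings covered by related guarantees

| Source | Unordered objects | Unknown, unequal noise | Uniform in $k$ |
|---|---|---|---|
| Kim et al. [12], Ok et al. [15] | | ✓ | |
| Chierichetti et al. [4], Compton and Valiant [5] | | ✓ | |
| Bandeira et al. [1], Hundrieser et al. [9] | ✓ | | |
| This paper | ✓ | ✓ | ✓ |

**Related Work.** Oracle comparisons in crowdsourcing appear in [11] for classification and in [12,15] for regression. From [11,12] we take the idea of judging a worker on tasks other than the current one. Practical multi-object methods partition, match and merge the annotations [3,17]. We know of no minimax guarantee for them.

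For $k=1$, our problem is heteroskedastic mean estimation. The oracle without its best sample is the benchmark of [4], and [5] attains it up to logarithmic factors in dimension two. The class with $N$ unknown good workers is the subset-of-signals model of [13]; see also [5,8]. Our screening step uses the familiar tightest-cluster rule [4,16].

With one known noise level, unordered responses form the "bag of numbers" case of orbit recovery [1]. For mixtures with $k$ equal weights and a known kernel, [9] proves the rate $N^{-1/(2k)}$, with constants depending on $k$, and uses Newton's identities. That exponent is therefore not new. Likewise, $1/\sqrt{\log N}$ is the classical Wasserstein rate of Gaussian deconvolution [6], and our treatment of very large $k$ is kernel deconvolution with an estimated noise law [14].

Symmetric functions were used to avoid data association in tracking by Kamen [10]. Our lower bounds use standard Chebyshev moment matching and the moment-tensor expansion of [2]. Han and Niles-Weed [7] compare one unordered response with an i.i.d. sample, whereas we compare responses generated by two different truths.

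## 2 Preliminaries

The tasks are divided into batches of $r$, and each batch is given to its own team of $l\ge2$ workers. This is an $(l,r)$-regular assignment. We fix one task and omit its index.

The truth is an arbitrary configuration $t=(t_1,\dots,t_k)\in(\mathbb R^D)^k$. Worker $j$ returns the **unordered** multiset of marks
$$A_{ja}=t_a+\sigma_j\xi_{ja},\qquad a\in[k].$$
The vectors $\xi_{ja}\sim\mathcal N(0,I_D)$ are independent across objects, workers and tasks. The level $\sigma_j>0$ is the same on all tasks of worker $j$. For the analysis only, we number the workers so that $\sigma_1\le\dots\le\sigma_l$. Write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_l)$ and $\boldsymbol\sigma^-=(\sigma_2,\dots,\sigma_l)$.

The loss is the average localization error under the best matching,
$$W(t,t')=\min_\pi\frac1k\sum_a|t_a-t'_{\pi(a)}|.$$
Let $\mu_t$ be the measure with a unit mass at each $t_a$, and let $F_t(\omega)=\sum_ae^{\mathrm i\langle\omega,t_a\rangle}$. By Kantorovich duality, $kW(t,t')=\|\mu_t-\mu_{t'}\|_{\rm KR}$, where $\|\cdot\|_{\rm KR}$ is the supremum of the integral over 1-Lipschitz functions.

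Fix an even Schwartz probability density $K$ whose Fourier transform $\kappa$ is supported in the unit ball. Fix also $\eta\in(0,1/2)$. Constants $c,C>0$ depend only on $D$ and $\eta$, and may change between occurrences. Logarithms are natural.

**Majority Voting.** On a line, the natural baseline sorts each response and averages. If two objects coincide and all workers have level $\sigma$, the estimated gap between them converges to $2\sigma/\sqrt\pi$. This baseline is inconsistent.

**Oracle Estimator.** Let $\mathrm E_{\mathcal{OC}}(\boldsymbol\sigma)$ be the infimum of all $\delta$ for which some estimator, given the responses and the level of each worker, satisfies $\sup_t\mathbb P(W(\hat t,t)>\delta)\le0.1$. Other tasks are of no use to this oracle, so it does not depend on the assignment.

**Crowd Quality.** For $n\in[k]$, define
$$\gamma_n=\frac{\sqrt{\min\{n,\log(ek/n)\}}}{n},\qquad Q(x)=\min_{n\in[k]}\Big(\frac{x}{\gamma_n}\Big)^{2n},\qquad \rho(k,N)=\max_{n\in[k]}\gamma_nN^{-1/(2n)}.$$
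We regard $Q(\delta/\sigma_j)$ as the value of worker $j$ at accuracy $\delta$. For any list $\boldsymbol\sigma$, let $\delta^*(\boldsymbol\sigma)$ be the unique solution of
$$\sum_jQ(\delta/\sigma_j)=1.\tag{2}$$
For $k=1$ this is the inverse-variance error $(\sum_j\sigma_j^{-2})^{-1/2}$.

For $0\le a\le1$ and $j\ge N$, the definitions give
$$Q(ax)\le a^2Q(x),\qquad Q(x)\le(kx)^{2k},\qquad Q(\rho(k,N))=1/N,\tag{3}$$
$$(N/j)^{1/2}\le\rho(k,j)/\rho(k,N)\le(N/j)^{1/(4k)}.\tag{4}$$
The upper bound in (4) even holds with exponent $1/(2k)$, so (4) also holds for $\rho(2k,\cdot)$.

To verify (1), note that $\gamma_{n'}\le\gamma_n\le(n'/n)^{3/2}\gamma_{n'}$ for $n\le n'$. Put $n_0=\min\{k,\lceil\log N\rceil\}$. A term of $\rho$ with $n>n_0$ is at most $\sqrt e$ times the term at $n_0$. For $n=n_0/x<n_0$, the ratio is at most $x^{3/2}e^{-(x-1)/4}$. Hence $\rho(k,N)\asymp\gamma_{n_0}N^{-1/(2n_0)}$, which is (1).

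## 3 Inference Algorithm

The algorithm first estimates reliabilities from the other tasks in the batch. It then applies one of two votes to the current task. Its constants $C_*,\Lambda,c_1,c_2,c_3,N_0$ are fixed in the Appendix, in this order. Minimizations may be carried out to any sufficiently small tolerance.

### 3.1 Worker Message

The centroid $\bar A_j$ of a response does not depend on the order of its marks. Concatenate $\sqrt k\,\bar A_j$ over the other $r-1$ tasks to obtain
$$Y_j\sim\mathcal N(\theta,\sigma_j^2I_d),\qquad d=(r-1)D,$$
with $\theta$ unknown. On $\mathbb R^d$, write $\|x\|=|x|/\sqrt d$.

For $2\le\nu\le l$, let $R_\nu$ be the smallest radius of a ball that is centered at some $Y_j$ and contains $\nu$ of these points. Put $g(\nu)=\rho(2k,\nu)$, and let $N$ minimize $R_\nu g(\nu)$. Let $S$ be the corresponding set of $N$ workers, and set $s=C_*R_N$. Choose a *pilot* $j_0$ uniformly from $S$. The worker message is
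$$\tilde\sigma_j=s+\|Y_j-Y_{j_0}\|.$$
Finally, let $y$ solve
$$\sum_{j=1}^l(1+\tilde\sigma_j/y)^{-2k}=\Lambda^k,\tag{5}$$
and set $y=\infty$ if $l\le\Lambda^k$.

### 3.2 Task Message

**Polynomial Vote.** For a unit vector $u$ and $z\in\mathbb C$, define
$$P_t(u,z)=\prod_a(z-\langle u,t_a\rangle),\qquad V_t(\sigma)=\prod_a\big(|z-\langle u,t_a\rangle|^2+\sigma^2\big)-|P_t(u,z)|^2.$$
The statistic $P_{A_j}$ needs no matching. It has mean $P_t$ at every noise level, and its variance is $V_t(\sigma_j)$. We estimate this variance from the pilot and the worker message:
$$\hat P(u,z)=\frac{\sum_{j\ne j_0}w_jP_{A_j}(u,z)}{\sum_{j\ne j_0}w_j},\qquad w_j=\frac1{V_{A_{j_0}}(\tilde\sigma_j)}.$$
The weights depend on $(u,z)$. The output minimizes
$$\Psi(t')=\operatorname*{avg}_{|u|=1}\int_{\mathbb R}\min\Big\{1,\Big|\frac{\hat P(u,x+\mathrm iy)}{P_{t'}(u,x+\mathrm iy)}-1\Big|\Big\}^2dx.$$

**Fourier Vote.** Let $e_q$ be the $q$-th elementary symmetric polynomial. Given an integer $M\le k$ and a frequency $\omega$, put $v=\omega/M$. For $q\le M$, set
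$$\hat e_q=\frac{\sum_{j\in S}e_q\big(e^{\mathrm i\langle v,A_{j1}\rangle},\dots,e^{\mathrm i\langle v,A_{jk}\rangle}\big)}{\big|\sum_{j\in S}e^{\mathrm i\sqrt{qk}\langle v,\bar A_j\rangle}\big|}.$$
The noise damps the means of the two sums by the same factor, so the noise levels need not be known. Newton's identities then turn these low-frequency statistics into an estimate of $F_t(\omega)$:
$$f(\omega)=-M\,[z^M]\log\Big(1+\sum_{q=1}^M(-1)^q\hat e_qz^q\Big).$$
Here $[z^M]$ extracts a Taylor coefficient, and $f$ is arbitrary if a denominator vanishes. With $\lambda=\log N$, there are three cases.

- **(F0)** If $N\le N_0$, output the pilot's response.
- **(F1)** If $N>N_0$ and $k\le N^{c_2}$, take $M=\lfloor c_1\lambda/\log(e+k/\lambda)\rfloor$ and $T=\sqrt{M\lambda}/(2s)$. Project the values of $f$ onto the disc of radius $k$. Output a minimizer of $\operatorname{avg}_{|\omega|\le T}|f-F_{t'}|$.
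- **(F2)** Otherwise take $M=1$ and $T=c_3\sqrt\lambda/s$. Let $m$ be the signed measure with Fourier transform $\kappa(\omega/T)f(\omega)$. Output a minimizer of $\|m-\mu_{t'}\|_{\rm KR}$, or the pilot's response if this is undefined.

**Algorithm 1.** Inference Algorithm

> **Input:** the responses of one team to its $r$ tasks.
> **Output:** an estimate $\hat t$ for each task.
> **For** each task:
> 1. Compute $N,S,s,j_0,(\tilde\sigma_j)$ and $y$ from the other tasks.
> 2. If $y\le3\sqrt\Lambda\,k\,s\,g(N)$, return the polynomial vote.
> 3. Otherwise return the Fourier vote.

## 4 Performance Analysis

### 4.1 Error Bound

**Theorem 1.** *In the model of Sect. 2, suppose that*
$$(r-1)D\ge\min\{12k,\log l\}.\tag{6}$$
*For all truths and noise levels, and for each task, Algorithm 1 satisfies*
$$\mathbb P\big(W(\hat t,t)\le C\,\delta^*(\boldsymbol\sigma^-)\big)\ge1-10\eta.$$

The constant does not depend on the number of objects, their separation, the size of the crowd or the spread of its reliabilities.

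**Proof Sketch.** Unreliable workers are unlikely to form a tight cluster, so almost all members of $S$ have noise at most $s$. The polynomial vote recovers $F_t$ up to frequency $k/y$. The Fourier vote recovers it up to frequency of order $1/(s\rho(k,N))$. In each case the localization error is of the order of the reciprocal frequency. A comparison with (2) finishes the argument. Complete proofs are in the Appendix.

For the oracle, write $G(\boldsymbol\sigma)=(\sum_j\sigma_j^{-2k})^{-1/(2k)}$.

**Theorem 2.** *For all $k$, $D$ and $\boldsymbol\sigma$,*
$$\mathrm E_{\mathcal{OC}}(\boldsymbol\sigma)\ge\max\Big\{\frac{\delta^*(\boldsymbol\sigma)}{200\log(ek)},\ \frac{G(\boldsymbol\sigma)}{20k}\Big\}.$$

**Corollary 1.** *Under (6), the following hold with probability at least $1-10\eta$.*

*(a) For every crowd, $W(\hat t,t)\le C\log(ek)\,\mathrm E_{\mathcal{OC}}(\boldsymbol\sigma^-)$.*

*(b) If $\sigma_1^{-2k}\le5^{-k}\sum_j\sigma_j^{-2k}$, then $W(\hat t,t)\le C\,G(\boldsymbol\sigma)/k\le20C\,\mathrm E_{\mathcal{OC}}(\boldsymbol\sigma)$.*

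### 4.2 Spammer/Hammer Crowds

When only the number of accurate workers is specified, the bounds match for every $k$.

**Theorem 3.** *Let $2\le N\le l$, and consider all crowds with $\sigma_N\le\sigma$.*

*(a) Under (6), Algorithm 1 has error at most $C\sigma\rho(k,N)$ with probability at least $1-10\eta$. It uses neither $N$ nor $\sigma$.*

*(b) The class contains a crowd with $\mathrm E_{\mathcal{OC}}\ge c\,\sigma\rho(k,N)$, where $c$ is absolute.*

*(c) Suppose $l=N$, all levels equal a known $\sigma$, and $k\ge2\lceil\log N\rceil$. Any estimator that sees only the union of the $Nk$ marks has, for some truth, error above $c\,\sigma/\sqrt{\log N}$ with probability greater than $0.1$.*

## 5 Conclusion

We have shown that, for complete Gaussian responses and teams satisfying (6), unordered annotations can be aggregated almost as well as if the reliabilities were known. The error is governed by equation (2). It is sharp for crowds without a dominant worker, in the sense of Corollary 1(b), and over spammer/hammer classes.

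We have not shown that the factor $\log(ek)$ for general crowds or the workload (6) is necessary. Efficient implementation of the final fit, and extensions to missed or spurious marks, remain open.

## Appendix

### A.1 Screening

Assume (6). Put $b=\min_{j\ge2}\sigma_jg(j)$ and $Z_j=\|Y_j-\theta\|/\sigma_j$. The variables $dZ_j^2$ are i.i.d. $\chi^2_d$.

**Lemma 1.** *For a suitable $C_*\ge2$, the following hold with probability at least $1-4\eta$.*

*(i) For every $J\le l$, more than half of $Z_1,\dots,Z_J$ are at most $C$. If $d\ge12k$, then also $\sum_{j\le J}\max\{1,Z_j^{-4k}\}\le C^kJ$.*

*(ii) $s\,g(N)\le Cb$.*

*(iii) Every $j\in S$ has $\|Y_j-\theta\|\le s$, and fewer than $\eta Ne^{-d}$ members of $S$ have $\sigma_j>s$.*

*Proof.* For i.i.d. nonnegative $X_j$, Doob's inequality for reverse martingales gives $\mathbb P(\sup_JJ^{-1}\sum_{j\le J}X_j>a)\le\mathbb EX_1/a$. We have $\mathbb P(Z_1>C)\le C^{-2}$. For $d\ge12k$, we have $\mathbb EZ_1^{-4k}=\prod_{i=1}^{2k}\frac d{d-2i}\le(3/2)^{2k}$. Hence (i) fails with probability at most $2\eta$.

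Let $J\ge2$ attain $b$. By (i), some $\nu\in(J/2,J]$ points lie within $C\sigma_J$ of $\theta$, and $\nu\ge2$. By (4),
$$R_Ng(N)\le R_\nu g(\nu)\le C_0b\tag{7}$$
for a constant $C_0$. This gives (ii) once $C_*$ is fixed.

Put $s_\nu=b/g(\nu)$, so that $\sigma_j\ge s_j$ for $j\ge2$. Then
$$\sigma_j\ge e^{-3}s_\nu\max\{1,(j/\nu)^{3/d}\}\qquad(j\ge2,\ j>\nu/2).\tag{8}$$
For $j\le\nu$, use the lower bound in (4). For $j>\nu$, use the upper bound if $d\ge12k$, and use $(j/\nu)^{3/d}\le e^3$ if $d\ge\log l$.

*A union bound.* For each $\nu$, put $h=\lceil\eta\nu e^{-d}\rceil$. Suppose that a deterministic radius $R$ and sets $B_j\subseteq\mathbb R^d$, depending on $\nu$, satisfy
$$\sup_x\mathbb P(Y_j\in B_j,\ \|Y_j-x\|\le R)\le p_j:=\varepsilon^d\min\{1,(\nu/j)^{5/2}\}\qquad(j\ge2).\tag{9}$$
Call $\nu$ *exceptional* if there are an index $a$ and $h$ indices $j>a$ with $Y_j\in B_j$ and $\|Y_j-Y_a\|\le R$. We have $\sum_{j>a}p_j\le2\nu\varepsilon^d\min\{1,(\nu/a)^{3/2}\}$. Conditioning on $Y_a$ shows that $\nu$ is exceptional with probability at most
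$$\sum_a\frac{(\sum_{j>a}p_j)^h}{h!}\le3\nu\Big(\frac{2e\nu\varepsilon^d}h\Big)^h.$$
Let $H=e^d/\eta$. Then $\nu\le Hh$, and each $h$ arises from at most $2H$ values of $\nu$. The probability that any $\nu$ is exceptional is therefore at most $6H^2\sum_{h\ge1}h(2eH\varepsilon^d)^h$. This is at most $\eta$ for a small $\varepsilon=\varepsilon(\eta)$.

We apply this twice, using the density bound $\mathbb P(\|Y_j-x\|\le R)\le(\sqrt eR/\sigma_j)^d$.

*First application.* Take $R=2c_0s_\nu$. Let $B_j=\mathbb R^d$ for $j>\nu/2$ and $B_j=\emptyset$ otherwise. By (8), condition (9) holds for small $c_0$. Any set of $\nu$ indices contains, apart from its smallest element, at least $\lceil\nu/2\rceil\ge h$ indices above $\nu/2$. So if no $\nu$ is exceptional, $R_\nu\ge c_0s_\nu$ for all $\nu$.

*Second application.* Take $R=2C_0s_\nu$ and a large $\beta$. Let $B_j=\mathbb R^d$ if $\sigma_j>\beta s_\nu$, and $B_j=\{x:\|x-\theta\|>\beta^2s_\nu\}$ otherwise.

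In the first case, (8) gives $\sigma_j/s_\nu\ge e^{-3}\beta^{1/6}\max\{1,(j/\nu)^{5/(2d)}\}$. In the second, (8) gives $\max\{1,j/\nu\}^3\le(e^3\beta)^d$, while $\mathbb P(Z_j>\beta)\le(\beta^2e^{1-\beta^2})^{d/2}$. Thus (9) holds for large $\beta$.

By (7), the points of $S$ have diameter at most $2C_0s_N$. So, apart from the smallest index, fewer than $h$ members have $Y_j\in B_j$. Since $h\le N-1$, some member other than the smallest has $\sigma_j\le\beta s_N$ and $\|Y_j-\theta\|\le\beta^2s_N$. The smallest index then also has noise at most $\beta s_N$. At most $h-1$ members therefore have larger noise, and all members lie within $(\beta^2+2C_0)s_N$ of $\theta$. Taking $C_*=(\beta^2+2C_0)/c_0$ proves (iii). ∎

From now on, we condition on screening data satisfying Lemma 1. Members of $S$ have $\tilde\sigma_j\le2s$. By (iii) and Markov's inequality, outside a further event of probability $2\eta$,
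$$\frac1k\sum_a|A_{j_0a}-t_a|\le Cs.\tag{10}$$

Put $\bar\sigma_j=\max\{s,\sigma_j\}$. By (iii),
$$\bar\sigma_j\min\{1,Z_j\}\le\tilde\sigma_j\le\bar\sigma_j(2+Z_j).$$
Let $\psi>0$ be nonincreasing, with $x^{2k}\psi(x)$ nondecreasing. The sequence $\psi(\bar\sigma_j)$ is nonincreasing. When $d\ge12k$, summation by parts and (i) therefore give
$$\sum_j\psi(\tilde\sigma_j)\ge C^{-k}\sum_j\psi(\bar\sigma_j),\qquad \sum_j\max\{1,Z_j^{-2k}\}\,\psi(\tilde\sigma_j)\le C^k\sum_j\psi(\bar\sigma_j).\tag{11}$$
We take $\Lambda\ge e^{12}$. Then $y<\infty$ implies $\log l>12k$, and hence $d\ge12k$.

### A.2 From Fourier Error to Localization Error

**Lemma 2.** *If $\operatorname{avg}_{|\omega|\le T}|F_t-F_{t'}|\le c\,k^{-(D+2)}$ for a small enough $c$, then $W(t,t')\le C/T$.*

*Proof.* Rescale to $T=1$. Let $X$ have density $K$, and put $h=(\mu_t-\mu_{t'})*K$. Fourier inversion gives $\|h\|_\infty\le Cc\,k^{-(D+2)}$. By Chebyshev's inequality, we can choose $R=Ck$ with $2k\,\mathbb P(|X|\ge R)\le1/4$ and $kR\,\mathbb P(|X|\ge R)\le C$.

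Consider the union of the open $R$-balls around the $2k$ points. Its volume is at most $Ck^{D+1}$, and each component $U$ has diameter at most $4kR$. A displacement shorter than $R$ keeps each point in its component. Hence
$$|\mu_t(U)-\mu_{t'}(U)|\le\Big|\int_Uh\Big|+\frac14<1.$$
The two masses are integers, so they are equal.

Let $\phi$ be 1-Lipschitz. Define $\tilde\phi$ by subtracting from $\phi$, on each component, its value at one point of that component. Set $\tilde\phi=0$ elsewhere. The integral against $\mu_t-\mu_{t'}$ is unchanged, and $|\tilde\phi|\le4kR$. At each of the $2k$ points,
$$|\tilde\phi(x)-\mathbb E\tilde\phi(x+X)|\le\mathbb E|X|+8kR\,\mathbb P(|X|\ge R)\le C.$$
Therefore $\int\phi\,d(\mu_t-\mu_{t'})\le Ck+\int|\tilde\phi h|\le Ck$. ∎

### A.3 The Polynomial Vote

**Lemma 3.** *Let $\Lambda$ be a large enough constant. If $y<\infty$ and (10) holds, the polynomial vote has error at most $Cy/k$ with conditional probability at least $1-\eta$.*

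*Proof.* Constants in this proof do not depend on $\Lambda$. Condition also on the pilot and her response. Fix $u$ and $z=x+\mathrm iy$, and write $\tau_a=\langle u,t_a\rangle$ and $V=V_t$.

*The weights.* The function $V$ is a polynomial of degree $k$ in $\sigma^2$, with nonnegative coefficients and no constant term. Hence $\psi=1/V$ is admissible in (11), and
$$V(\sigma)\le\sigma^2\sum_a\prod_{a'\ne a}(|z-\tau_{a'}|^2+\sigma^2)\le kV(\sigma).$$
For $\sigma\ge s$, replacing $t_a$ by $A_{j_0a}$ changes the corresponding factor by a ratio of at most $(1+|A_{j_0a}-t_a|/s)^2$. By (10) and the AM–GM inequality, $C^{-k}\le w_jV(\tilde\sigma_j)\le C^k$.

Omitting $j_0$ reduces $\sum_j1/V(\tilde\sigma_j)$ by a factor of at most $1+4^k$, because another member of $S$ has $\tilde\sigma_j\le2s=2\tilde\sigma_{j_0}$. Also, $V(\sigma_j)\le\max\{1,Z_j^{-2k}\}V(\tilde\sigma_j)$. Unbiasedness and (11) now give
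$$\mathbb E|\hat P-P_t|^2=\frac{\sum_{j\ne j_0}w_j^2V(\sigma_j)}{(\sum_{j\ne j_0}w_j)^2}\le\frac{C^k}{\sum_j1/V(\tilde\sigma_j)}.$$

Let $\Delta=\min_a|z-\tau_a|\ge y$. By convexity,
$$\frac{V(\sigma)}{|P_t|^2}\le\Big(1+\frac{\sigma^2}{\Delta^2}\Big)^k-1\le\frac{y^2}{\Delta^2}\Big(1+\frac\sigma y\Big)^{2k}.$$
Equation (5) yields $\mathbb E|\hat P/P_t-1|^2\le(C/\Lambda)^ky^2/\Delta^2$. Since $\int y^2\Delta^{-2}dx\le\pi ky$, Markov's inequality gives
$$\Psi(t)\le(C/\Lambda)^ky$$
with probability at least $1-\eta$.

*The fit.* Put $I(u)=\int\min\{1,|P_t/P_{\hat t}-1|\}^2dx$. The function $\mathsf d(p,q)=\min\{1,|p/q-1|\}$ satisfies $\mathsf d(p,q)\le2\mathsf d(\hat p,p)+2\mathsf d(\hat p,q)$. Hence $\operatorname{avg}_uI(u)\le16\Psi(t)$.

With $\hat\tau_a=\langle u,\hat t_a\rangle$ and principal logarithms, set
$$\Phi(z)=\sum_a\big(\log(z-\tau_a)-\log(z-\hat\tau_a)\big)=-\int_0^\infty e^{\mathrm i\alpha z}\frac{\chi(\alpha)}\alpha\,d\alpha,$$
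where $\chi(\alpha)=(F_t-F_{\hat t})(-\alpha u)$. The identity holds because both sides have the same derivative and vanish as $\operatorname{Im}z\to\infty$. On the line $\operatorname{Im}z=y$, we have $e^\Phi=P_t/P_{\hat t}$ and $|\Phi'|\le2k/y$, and $\Phi$ tends to zero at both ends. Moreover, $|e^\Phi-1|\ge|\Phi|/4$ whenever $|\Phi|\le1$.

If $|\Phi|$ exceeds one somewhere on the line, it lies in $[1/2,1]$ on an interval of length at least $y/(4k)$. Then $I(u)\ge y/(256k)$, so $|\chi|^2\le4k^2\le Ck^3I(u)/y$. Otherwise, Plancherel's identity gives
$$2\pi\int_0^\infty e^{-2\alpha y}\frac{|\chi(\alpha)|^2}{\alpha^2}d\alpha=\int|\Phi|^2dx\le16I(u).$$
With $T=k/y$, both cases give $T^{-1}\int_0^T|\chi|^2\le C^kI(u)/y$. In polar coordinates, this yields
$$\operatorname*{avg}_{|\omega|\le T}|F_t-F_{\hat t}|^2\le(C/\Lambda)^k.$$
For large $\Lambda$, Cauchy–Schwarz and Lemma 2 finish the proof. ∎

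### A.4 The Fourier Vote

**Lemma 4.** *If $N\le(9\Lambda)^k$, the Fourier vote has error at most $Cs\,g(N)$ with probability at least $1-2\eta$.*

*Proof.* Rescale to $s=1$. Since $\rho(k,N)\le g(N)$, it suffices to bound the error by $C\rho(k,N)$. Put $H=\log(e+k/\lambda)$. As $\lambda\le Ck$, (1) gives
$$\rho(k,N)\asymp\sqrt{\min\{\lambda,H\}}/\lambda.$$
Case (F0) follows from (10).

*Case (F1).* Choose $c_1$ so small that $c_1\lambda\le k$ and $c_1(2+\log(18/c_1))\le1/8$. Choose $c_2\le\min\{c_1/2,1/(8D+32)\}$. Then $H\le2+c_2\lambda$, so $1\le M\le k$ for large $N_0$. The function $x\log(18k/x)$ increases on $(0,k]$. Evaluating it at $c_1\lambda/H$ gives
$$\Gamma:=(18k/M)^M\le N^{1/8}.$$
Also, $e^{T^2/(2M)}=N^{1/8}$ and $1/T\le C\rho(k,N)$.

Fix $|\omega|\le T$. Put $z_a=e^{\mathrm i\langle v,t_a\rangle}$ and $e_q=e_q(z_1,\dots,z_k)$. At least half of $S$ has noise at most one, so
$$L_q:=\frac1N\sum_{j\in S}e^{-q\sigma_j^2|v|^2/2}\ge\tfrac12N^{-1/8}\qquad(q\le M).$$
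Divide both sums in $\hat e_q$ by $N$. The numerator has mean $L_qe_q$, and its summands are bounded by $\binom kq$. The average inside the denominator has summands of modulus one, and its mean has modulus $L_q$.

Let $\zeta$ be the largest deviation of these $2M$ averages from their means, each divided by the bound on its summands. Then $\mathbb E\zeta\le\sqrt{2M/N}$. Put $\varepsilon=8N^{1/8}\zeta$. If $\varepsilon\le1$, then $\zeta\le L_q/4$, and therefore $|\hat e_q-e_q|\le\varepsilon\binom kq$.

Suppose $\varepsilon\Gamma\le1$. Let
$$p(z)=\prod_a(1-zz_a),\qquad \Delta(z)=\sum_{q=1}^M(-1)^q(\hat e_q-e_q)z^q.$$
Since $F_t(\omega)=\sum_az_a^M=-M[z^M]\log p$, we have before projection
$$f(\omega)-F_t(\omega)=-M[z^M]\log(1+\Delta/p).$$
On $|z|\le M/(2k)$, we have $|\Delta|\le\varepsilon e^{M/2}$ and $|p|\ge e^{-M}$, so $|\Delta/p|\le1/2$. Cauchy's estimate gives
$$|f(\omega)-F_t(\omega)|\le2M\varepsilon e^{3M/2}(2k/M)^M\le\varepsilon\Gamma.$$
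After projection, the error is at most $2k\varepsilon\Gamma$ whether or not $\varepsilon\Gamma\le1$. Thus $\mathbb E|f-F_t|\le Ck^{3/2}N^{-1/4}$.

By Markov's inequality and the definition of the fit, with probability at least $1-\eta$,
$$\operatorname*{avg}_{|\omega|\le T}|F_{\hat t}-F_t|\le Ck^{3/2}N^{-1/4}.$$
Since $k^{D+4}\le N^{1/8}$, Lemma 2 applies for large $N_0$.

*Case (F2).* For large $N_0$, we have $T\ge1$, $H\ge c\lambda$ and $\lambda\le k$. Hence $\lambda\le d$, and Lemma 1(iii) shows that all members of $S$ have noise at most one.

Put $\xi_{j0}=k^{-1/2}\sum_a\xi_{ja}$. For $0\le a\le k$, let
$$\varphi_a(\omega)=\frac1N\sum_{j\in S}e^{\mathrm i\sigma_j\langle\omega,\xi_{ja}\rangle}.$$
These functions have a common real mean $L(\omega)\ge e^{-|\omega|^2/2}$, and $f=\sum_{a\ge1}e^{\mathrm i\langle\omega,t_a\rangle}\varphi_a/|\varphi_0|$.

Let $\|\cdot\|_*$ be the $C^{D+2}$ norm on the ball $|\omega|\le T$, and put $\varepsilon_a=\|\varphi_a-L\|_*$. Each derivative of $\varphi_a$ of order at most $2D+2$ has variance at most $C/N$. Sobolev embedding gives $\mathbb E\varepsilon_a\le CT^{D/2}N^{-1/2}$. On the event $\varepsilon_0\le e^{-T^2/2}/2$, the product and chain rules give
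$$\big\|\varphi_a/|\varphi_0|-1\big\|_*\le Ce^{CT^2}(\varepsilon_a+\varepsilon_0).$$

Let $K_T(x)=T^DK(Tx)$. The measure $m-\mu_t*K_T$ is a sum of translates of $k$ densities $m_a$. Each has total mass zero and Fourier transform $\kappa(\omega/T)(\varphi_a/|\varphi_0|-1)$. By Cauchy–Schwarz and Plancherel,
$$\|m_a\|_{\rm KR}\le\int|x|\,|m_a(x)|\,dx\le C\big\|(1+|x|)^{D+2}m_a\big\|_2\le Ce^{CT^2}(\varepsilon_a+\varepsilon_0).$$
Also, $\|\mu_t*K_T-\mu_t\|_{\rm KR}\le Ck/T$.

Take $c_3$ small and then $N_0$ large. By Markov's inequality, with probability at least $1-2\eta$ the event above holds and
$$\|m-\mu_t\|_{\rm KR}\le Ck(T^{-1}+N^{-1/4})\le Ck/T.$$
Hence $W(\hat t,t)\le C/T\le C\rho(k,N)$. ∎

### A.5 Proof of Theorem 1

Suppose $N>(9\Lambda)^k$. Then (5) gives $N(1+2s/y)^{-2k}\le\Lambda^k$, so
$$y\le3\sqrt\Lambda\,sN^{-1/(2k)}\le3\sqrt\Lambda\,k\,s\,g(N).$$
The Fourier vote is therefore used only when Lemma 4 applies. By Lemmas 1, 3 and 4, with probability at least $1-10\eta$ the error is at most $C\min\{y/k,\,s\,g(N)\}$.

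Put $\delta=\varepsilon\min\{y/k,\,s\,g(N)\}$. It remains to show that $\sum_{j\ge2}Q(\delta/\sigma_j)<1$ for a small constant $\varepsilon$, since this implies $\delta<\delta^*(\boldsymbol\sigma^-)$.

If $y<\infty$, apply (11) to $\psi(x)=(1+x/y)^{-2k}$. Together with (5), this gives
$$\sum_j\min\{1,y/\bar\sigma_j\}^{2k}\le J_0:=(C\Lambda)^k,\tag{12}$$
where we take $C\ge1$. In particular, $\bar\sigma_j>y$ for $j>J_0$. If $y=\infty$, there are no indices $j>J_0$. We split the sum into three parts.

*Indices $2\le j\le J_0$.* Here $\log j\le Ck$, so (1) gives $g(j)\le C\rho(k,j^2)$. By Lemma 1(ii), $\delta/\sigma_j\le C\varepsilon g(j)$. By (3), these indices contribute at most $C\varepsilon^2\sum_jj^{-2}$.

*Indices $j>J_0$ with $\sigma_j>s$.* By (3) and (12), they contribute at most $\sum(\varepsilon y/\sigma_j)^{2k}\le\varepsilon^{2k}J_0$.

*Indices $j>J_0$ with $\sigma_j\le s$.* Suppose there are any, and let $J$ be the largest. Then (12) gives $J(y/s)^{2k}\le J_0$. Lemma 1(iii) gives $J\ge N/2$, so $g(N)\ge g(J)/\sqrt2$. Since $\log j\ge2k$, Lemma 1(ii) and (1) give
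$$\sigma_j\ge c\,s\,g(N)/g(j)\ge c\,s\,(j/J)^{1/(4k)}.$$
These indices contribute at most
$$(C\varepsilon y/s)^{2k}\sum_{j\le J}(J/j)^{1/2}\le2(C\varepsilon)^{2k}J_0.$$

For small $\varepsilon$, the three contributions sum to less than one. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

All lower bounds place the objects on one coordinate axis. The other coordinates are then independent noise, so divergences may be computed with $D=1$.

We use the following standard expansion [2]. List a unit-noise response in uniformly random order. Its density relative to the standard Gaussian is
$$L_t(x)=\mathbb E_\pi\exp(\langle\pi t,x\rangle-|t|^2/2).$$
Its degree-$p$ Hermite component is linear in $M_p(t)=\mathbb E_\pi(\pi t)^{\otimes p}$ and has squared Gaussian $L^2$ norm $\|M_p(t)\|^2/p!$. Here and below, tensor norms are Euclidean. The entries of $M_p$ are symmetric polynomials of degree $p$, so they are polynomials in the first $p$ power sums of $t$.

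Let $\mathsf T_k$ be the Chebyshev polynomial. For $\alpha\in[0,\pi]$, let $t(\alpha)$ consist of the $k$ roots of $\mathsf T_k(x/w)=\cos\alpha$. The first $k-1$ power sums do not depend on $\alpha$. Each root moves monotonically across one of the $k$ intervals between the points $w\cos(a\pi/k)$, $0\le a\le k$. The total displacement is $2w$, so
$$W(t(0),t(\pi))=2w/k.$$
We call these two endpoints the *Chebyshev pair* of size $k$ and width $w$.

**Lemma 5.** *Let $w=k\delta$, $n\in[k]$ and $10n\delta\le\sigma$. The response densities $p_0,p_1$ of the Chebyshev pair at noise level $\sigma$ satisfy*
$$\|\sqrt{p_0}-\sqrt{p_1}\|_2\le\frac kn\Big(\frac{10n\delta}\sigma\Big)^n.$$

*Proof.* Rescale to $\sigma=1$. For $0<\alpha<\pi$, order the roots increasingly. Their velocities $v_a$ are proportional to $1/\prod_{a'\ne a}(t_a-t_{a'})$, the coefficients of the divided difference on all $k$ nodes.

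In the usual recurrence for divided differences, the two terms contribute to each node with the same sign. Iterating the recurrence gives
$$v=\sum_av^{(a)},\qquad \sum_a\|v^{(a)}\|_1=\|v\|_1,$$
where each $v^{(a)}$ is a multiple of a divided difference on $n$ consecutive nodes. In direction $v^{(a)}$, the first $n-1$ power sums of those nodes have derivative zero.

Let $\mathcal I(v)$ be the Fisher information of a response in direction $v$. To bound $\mathcal I(v^{(a)})$, reveal which marks come from those $n$ nodes. This can only increase the information.

Let $\tau\in\mathbb R^n$ be these nodes, translated to have sum zero. Their diameter is at most $\beta=\pi n\delta\le1$, so $|\tau|^2\le n\beta^2$. Jensen's inequality gives $L_\tau\ge e^{-n/2}$. The directional derivative of $M_p(\tau)$ vanishes for $p<n$, and has norm at most $p|v^{(a)}||\tau|^{p-1}$ otherwise. Therefore
$$\mathcal I(v^{(a)})\le e^{n/2}|v^{(a)}|^2\sum_{p\ge n}\frac{p^2(n\beta^2)^{p-1}}{p!}\le(n+1)e^{3n/2}\beta^{2n-2}|v^{(a)}|^2\le9^n\beta^{2n-2}\|v^{(a)}\|_1^2.$$
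Since $\sqrt{\mathcal I}$ is a seminorm, $\sqrt{\mathcal I(v)}\le3^n\beta^{n-1}\|v\|_1$. Integrating along the path gives
$$\|\sqrt{p_0}-\sqrt{p_1}\|_2\le\tfrac12\int_0^\pi\sqrt{\mathcal I(v)}\,d\alpha\le w\,3^n\beta^{n-1}\le\frac kn(10n\delta)^n.\qquad∎$$

*Proof of Theorem 2.* The two truths in Lemma 5 are at distance $2\delta$. Suppose the workers' squared Hellinger distances sum to at most $1/4$. Then the total variation distance is at most $1/2$. No estimator has error below $\delta$ with probability $0.9$ under both truths, so $\mathrm E_{\mathcal{OC}}\ge\delta$.

For $\delta=G/(20k)$, take $n=k$ for every worker. This is allowed because $G\le\sigma_j$, and the sum is at most $4^{-k}$.

Now let $\delta=\delta^*/(200\log(ek))$. Fix $j$, put $x=\delta^*/\sigma_j$, and let $q$ attain the minimum in $Q(x)$. Since $Q(x)\le1$, we have $x\le\gamma_q$. Take $n=\min\{k,q+\lceil\log k\rceil\}$. Then $n\gamma_q\le2\log(ek)$ and $k/n\le e^n$. Hence $10n\delta/\sigma_j\le x/(10\gamma_q)$, and the squared Hellinger distance is at most
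$$(e/10)^{2n}(x/\gamma_q)^{2n}\le(e/10)^2Q(x).$$
By (2), these bounds sum to less than $1/4$. ∎

*Proof of Corollary 1.* Part (a) follows from Theorems 1 and 2.

For (b), note that $(k\gamma_n)^{2n}\le(k/n)^{3n}\le4^k$. Hence $Q(x)\ge(kx/2)^{2k}$ whenever $kx\le1$. Put $G^-=G(\boldsymbol\sigma^-)$. The hypothesis gives $G^-\le2G(\boldsymbol\sigma)$, and
$$(G^-/\sigma_j)^{2k}\le1/(5^k-1)\le4^{-k}\qquad(j\ge2).$$
Substituting $\delta=2G^-/k$ in (2) shows that $\delta^*(\boldsymbol\sigma^-)\le4G(\boldsymbol\sigma)/k$. Apply Theorems 1 and 2. ∎

### A.7 Proof of Theorem 3

By (3) and (4), $\delta^*(\boldsymbol\sigma^-)\le\sigma\rho(k,N-1)\le\sqrt2\,\sigma\rho(k,N)$. This proves (a).

The remaining parts rest on the fact that many stationary objects can hide a Chebyshev pair that is wider than the noise.

**Lemma 6.** *Add $m-n\ge0$ objects at the origin to both members of a Chebyshev pair of size $n$ and width $w$. If $R\ge1$ and $R^2w^2\le\log(em/n)$, the two unit-noise responses have total variation distance at most $(2/R)^n$.*

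*Proof.* Call the configurations $t,t'\in\mathbb R^m$. Their tensors $M_p$ agree for $p<n$, and $\|M_p(t)\|^2=\mathbb E_\pi\langle\pi t,t\rangle^p$. In Gaussian $L^2$, it follows that
$$\|L_t-L_{t'}\|_2^2\le2R^{-2n}\big(\mathbb E_\pi e^{R^2\langle\pi t,t\rangle}+\mathbb E_\pi e^{R^2\langle\pi t',t'\rangle}\big).$$
Each inner product is at most $w^2J$, where $J$ is the overlap of a fixed and a uniformly random $n$-subset of $[m]$. For $a\ge0$,
$$\mathbb E(1+a)^J=\sum_qa^q\,\mathbb E\binom Jq\le\sum_q\binom nq\Big(\frac{an}m\Big)^q=\Big(1+\frac{an}m\Big)^n.$$
Taking $1+a=em/n$ bounds each expectation by $(1+e)^n\le4^n$. The total variation distance is at most half the $L^2$ distance. ∎

*Proof of (b).* Give $N$ workers level $\sigma=1$. We use finitely many truths, so we can give the other workers levels so large that they add at most $0.01$ to each total variation distance.

Put $n=\lceil\log N\rceil$. If $k<2n$, then $\rho(k,N)\asymp N^{-1/(2k)}/k$, and the first construction in the proof of Theorem 2 suffices.

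Otherwise, set
$$k'=\min\{k,2N\},\qquad \beta=\Big\lfloor\frac{k'}{2n}\Big\rfloor\ge1,\qquad R=1500,\qquad w=\frac{\sqrt{\log(ek'/(2n))}}R.$$
A *block* has $k'$ objects. It consists of $\beta$ copies of one member of the Chebyshev pair of size $n$ and width $w$, with the remaining objects at its center. At least $k'/2$ objects are at the center. The two possible blocks are at KR distance $2\beta w$.

Switch the $\beta$ copies one at a time. Adding the independent marks of the other objects cannot increase total variation. By Lemma 6, switching a whole block changes the joint law of the $N$ responses by at most
$$N\beta(2/R)^n\le(2e^2/R)^n\le0.01,\tag{13}$$
where we used $\beta\le N\le e^n$.

Place $J=\lfloor k/k'\rfloor$ blocks in disjoint intervals, and fix any remaining objects. The resulting truths are indexed by $\{0,1\}^J$. On a line, KR distance is the $L^1$ distance between distribution functions. So $W$ equals $2\beta w/k$ times the Hamming distance.

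Suppose an estimator has error at most $\delta=0.1\,J\beta w/k$ with probability at least $0.9$ under each truth. Rounding it to the nearest of these truths gives expected Hamming error at most $0.2J$. Under the uniform prior, however, each bit is misjudged with probability at least $(1-0.02)/2$, by (13) and the choice of the other workers. This is a contradiction (Assouad's argument [18]).

Finally, $J\beta/k\ge1/(8n)$. Hence $\mathrm E_{\mathcal{OC}}\ge w/(80n)$, which has order $\rho(k,N)$ by (1).

*Proof of (c).* Use the same blocks with $w=\sqrt{\log N}/R$. The pooled marks form a single response in which every object has multiplicity $N$. A block now has $N\beta$ copies to switch and at least $Nk'/2\ge Nn$ central objects. Lemma 6 therefore applies at this width, and (13) is unchanged. The same argument gives the lower bound $w/(80n)\ge c/\sqrt{\log N}$. ∎
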